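# Safe Multi-Agent Reinforcement Learning via Local Factorization of Joint Tail Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe multi-agent reinforcement learning (MARL) methods that constrain the Conditional Value-at-Risk (CVaR) of a team assume that this risk can be assembled from per-agent quantities. The usual assumptions fail even for independent agents. This paper proves a factorization that needs none of them. Consider agents that interact on any bounded-degree network over a fixed horizon, with arbitrary nonnegative costs and stochastic local policies. At every risk level $\omega$, their joint CVaR is determined, to within any fixed fraction of the safety budget, by a sum of local feature vectors. Each vector depends on a neighborhood of radius $O(\log\log(1/\omega))$ and has $O((\log\log(1/\omega))^2)$ entries, whatever the number of agents. One feature map and one mixer serve all such games and policies. The radius is optimal up to a constant factor. On networks of subexponential growth, a constant radius suffices at all risk levels.

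## 1 Introduction

A safety critic scales to a large team when it can be assembled from local information. For expected costs, linearity makes this possible. It underlies scalable networked MARL (Qu, Wierman, and Li 2020) and its constrained versions (Zhang et al. 2024; Amaya-Corredor, Calvo-Fullana, and Jonsson 2026).

However, expectations do not control rare failures. Liu et al. (2026) therefore introduced WCMASAC, which maximizes an entropy-regularized return under a joint CVaR constraint. Their analysis assumes the Risk-sensitive Individual-Global-Max (RIGM) principle and writes joint quantiles as weighted sums of local quantiles, following DFAC (Sun, Lee, and Lee 2021) and RiskQ (Shen et al. 2023). These assumptions can fail by unbounded factors (Section 4). Splitting a chance constraint into components is valid but conservative (Sundarsingh, Renganathan, and Kantaros 2026). A basic question remains: can the tail risk of an interacting team be factorized accurately, and how far must each agent look?

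Existing guarantees do not answer it. For independent costs, effective bandwidths give constant-factor bounds (Kleinberg, Rabani, and Tardos 2000). The additive signatures of Li and Yuan (2013) are the closest antecedent of our features. They also require independence, and their error in probability is additive, which hides rare events. For dependent costs, coloring arguments lose a factor depending on the degree (Janson 2004). Local statistics determine free energies at high temperature (Borgs et al. 2013) and determine hyperfinite graphs (Newman and Sohler 2013). Both results allow errors proportional to the number of vertices, whereas a budget may be broken by a tiny group of agents anywhere in a large expander.

The contributions of this paper are threefold:

1. We factorize joint CVaR to any fixed accuracy on every bounded-degree network, with radius and width independent of the team size. To our knowledge, this is the first such result for interacting agents. It needs no weak-coupling, mixing or light-tail condition.
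2. We show that the required radius is $\Theta(\log\log(1/\omega))$ in general, and constant under subexponential growth.
3. We derive a safety test for sequential policy updates in which each update involves only $\mathrm{polylog}(1/\omega)$ agents.

## 2 Preliminaries and Problem Formulation

### 2.1 Networked Constrained Markov Game

The agents $\mathcal N=\{1,\dots,n\}$ occupy a bounded-degree interaction graph. They have finite state and action sets and independent initial states. Agent $i$ draws its action from a policy $\pi_i$ that sees the state history of itself and its neighbors. Its transition law, reward and nonnegative cost depend arbitrarily on the states and actions in that neighborhood. All draws use independent randomness.

Let $c_i$ be the total cost of agent $i$ over a fixed horizon $T$. Write $c(U)=\sum_{i\in U}c_i$ and $S=c(\mathcal N)$. The safe maximum entropy problem is

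$$\max_\pi\ \mathbb E\sum_{t<T}\sum_i\big(r_i(t)+\beta\,\mathcal H(\pi_i(t))\big)\quad\text{s.t.}\quad \mathrm{CVaR}_\omega(S)\le d. \tag{1}$$

Here $\mathrm{CVaR}_\omega(S)=\min_t\{t+\mathbb E(S-t)_+/\omega\}$. For $S\ge0$, a minimizer lies in $[0,\mathrm{CVaR}_\omega(S)]$ (Rockafellar and Uryasev 2002).

**Definition 1. (Cost network).** A cost network of degree $\Delta$ is a graph $G$ on $\mathcal N$ of maximum degree at most $\Delta$, together with costs $c_v\ge0$. Each cost is a function of some of finitely many independent, finite-valued *seeds*. Distinct non-adjacent vertices use disjoint sets of seeds.

Every joint policy induces a cost network. The seed of agent $i$ is a table of its draws, sampled in advance for every possible local input. Then $c_i$ uses only seeds within $2T$ hops, so $G$ may join the agents that are within $4T$ hops of each other. Distances and balls $B(v,R)$ below refer to $G$.

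### 2.2 Safety Based on a Local Critic

**Definition 2. (Local critic).** The *$R$-view* of $v$ is the rooted graph on $B(v,R)$ with the joint law of its costs, up to isomorphism. A local critic of radius $R$ and width $W$ consists of a map $\varphi$ from $R$-views to $\mathbb R^W$ and a mixer $M:\mathbb R^W\to\mathbb R$. Its output is $M(\sum_v\varphi_v)$, where $\varphi_v$ is the value of $\varphi$ at the view of $v$.

A *feature* is one coordinate of $\sum_v\varphi_v$. The critic may depend on $\omega$, $d$, $\Delta$ and the accuracy. It may not depend on the game, the policy or $n$.

Throughout, $\Delta\ge2$ and

$$\chi=\Delta+1,\qquad L=\log(2/\omega),\qquad \lambda=\log(2+L).$$

Thus $\lambda\sim\log\log(1/\omega)$ as $\omega\to0$.

We use the following inequality (van den Berg and Kesten 1985; Reimer 2000). Events $A_1,\dots,A_m$ *occur disjointly* at an outcome if there are pairwise disjoint sets of seeds whose values force the respective events. This has probability at most $\prod_i\mathbb P(A_i)$.

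## 3 Method

Section 3.1 states the factorization and its optimality. Section 3.2 constructs the critic, and Section 3.3 applies it to policy updates.

### 3.1 Local Factorization of Joint CVaR

**Theorem 1. (Factorization)** *For every $\Delta$ and $\varepsilon>0$ there is a constant $C$ with the following property. For every $\omega\in(0,1]$ and $d>0$, there is a local critic of radius at most $C\lambda$ and width at most $C\lambda^2$ such that*

$$\big|M(z)-\min\{\mathrm{CVaR}_\omega(S),d\}\big|\le\varepsilon d \tag{2}$$

*for every cost network of degree $\Delta$ and every $z$ with $\|z-\sum_v\varphi_v\|_\infty\le\omega/C$.*

*If the graphs satisfy $|B(v,s)|\le g(s)$ for a fixed $g$ with $\log g(s)=o(s)$, then radius $C$ and width $C\lambda$ suffice, with $C$ also depending on $g$.*

The tolerance in $z$ shows that the critic does not hide the network in the digits of a real number.

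**Theorem 2. (Optimality of the Radius)** *There is an absolute constant $c_0>0$ such that, for all sufficiently small $\omega$ and all $d>0$, two one-step, two-action games on 6-regular graphs of equal size satisfy the following under the uniform policy.*

- *All views of radius at most $c_0\lambda$, in both games, are isomorphic.*
- *The joint CVaR equals $d$ in one game and is at most $0.88d$ in the other.*

*Hence every local critic of radius at most $c_0\lambda$ errs by at least $0.06d$ on one of them, whatever its width.*

The proofs are in Appendices D and E.

### 3.2 Theoretical Analysis of the Critic

A bad episode may contain a few concentrated failures together with many small, scattered costs. We estimate these two parts separately and then recombine them. The separation of scales follows the concentration-compactness idea of Lions (1984).

Rescale so that $d=1$. Take $1/\varepsilon$ to be an integer that is large in terms of $\Delta$, and put

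$$x_0=1/\varepsilon,\qquad\gamma=\varepsilon^2,\qquad\tau=\varepsilon^4/(\chi L).$$

A *constant* depends only on $\varepsilon$ and $\Delta$, as do the factors hidden in $O(\lambda)$ and $O(\lambda^2)$. Error terms such as $O(\varepsilon)$ hide absolute factors. Radii are positive integers, and "$K$ balls" means at most $K$.

A quantity is *locally computed* if it is a function of $O(\lambda^2)$ features of radius $O(\lambda)$. Its stated properties must survive a perturbation of each feature by $\nu\omega$, for a sufficiently small constant $\nu$. Hats denote estimates obtained in this way.

**Normalization.** Let $c_v^\circ=\min(c_v,1)\mathbf 1\{c_v\ge\tau\}$ and $S^\circ=\sum_vc_v^\circ$. We use three features of single vertices:

$$\xi=\sum_v\mathbb E(c_v-1)_+,\qquad \mu=\sum_v\mathbb E[c_v;\,c_v<\tau],\qquad \Gamma=\sum_v\log\mathbb Ee^{Lc_v^\circ/6}.$$

**Lemma 1. (Reduction to Tails)** *If $\hat\mu>2$ or $\hat\Gamma>4\chi L$, then $\mathrm{CVaR}_\omega(S)>1$. Otherwise, with $\alpha=(\log2)/(12\chi)$,*

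$$\mathbb ES^\circ\le30\chi,\qquad \mathbb E[e^{\alpha S^\circ};\,S^\circ>x_0]\le\varepsilon^6\omega. \tag{3}$$

*In the latter case, suppose that $F$ satisfies, for all $x\le x_0$,*

$$(1-\varepsilon)\mathbb P(S^\circ>x+15\varepsilon)-O(\varepsilon^2\omega)\le F(x)\le(1+O(\varepsilon))\mathbb P(S^\circ\ge x-13\varepsilon)+O(\varepsilon^2\omega). \tag{4}$$

*Then the following value is within $O(\varepsilon)$ of $\min\{\mathrm{CVaR}_\omega(S),1\}$:*

$$M=\min\Big\{1,\ \inf_{0\le t\le2}\Big[t+\frac1\omega\Big(\hat\xi+\int_{t-\hat\mu}^{x_0}F(x)\,dx\Big)\Big]\Big\}. \tag{5}$$

The proof is in Appendix A. In the rest of this subsection and in Appendices B–D, we drop the superscript $\circ$ and assume (3). Every cost is now $0$ or lies in $[\tau,1]$. A vertex is *active* if its cost is positive.

**Concentrated Costs.** Fix a radius $s=O(\lambda)$ and a constant $\eta>0$, and put $k=\lceil x_0/\eta\rceil$. Call $v$ *dense* if $c(B(v,s))\ge\eta$. Link dense vertices at distance at most $2s$, and call the resulting classes *lumps*.

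A lump is *regular* if its diameter is less than $4sk$ and its cost is at most $x_0$. Round the cost of each regular lump down to a multiple of $\varepsilon/k$, and let $J$ be the sum of the rounded costs.

**Lemma 2. (Concentrated Cost)** *There are at most $S/\eta$ lumps. If $S\le x_0$, all lumps are regular and the dense vertices cost at most $J+\varepsilon$. There is a locally computed function $\hat P$ with $|\hat P(y)-\mathbb P(J\ge y)|\le\varepsilon^5\omega$ for all $y\le x_0$.*

The proof is in Appendix B.

**Diffuse Costs.** Given $\rho^+$ and $\eta^+$, let $\mathcal D(a)$ be the event that some set $U$ of active vertices satisfies $a\le c(U)\le x_0$ and $c(U\cap B)\le\eta^+$ for every ball $B$ of radius $\rho^+$.

**Lemma 3. (Diffuse Cost)** *Let $k\ge1$ and $\kappa\in(0,1/2)$ be constants, and let $\rho_0=O(\lambda)$. There exist a constant $\eta^+\in(0,\varepsilon/k]$, a radius $\rho^+=O(\lambda)$ with $\rho^+\ge\rho_0$, and a locally computed nonincreasing function $p:[0,x_0]\to(0,1]$ with $p(0)=1$, such that:*

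1. *$\mathbb P(\mathcal D(a+10\varepsilon))\le p(a)$.*
2. *If $p(a)\ge\kappa\omega$ and $\mathbf B$ is any union of $k$ balls of radius $\rho_0$, then*
$$\mathbb P\big(c(\mathcal N\setminus\mathbf B)\ge a-13\varepsilon\big)\ge\min\{1-\kappa,\ p(a)/\kappa\}.$$

This is the main step, and it is proved in Appendix C. An expander cannot be cut into small independent groups. However, once a few balls are removed, only polynomially many (in $L$) vertices are individually significant at the relevant exponential tilt. These can be grouped at radius $O(\lambda)$. The other vertices contribute a nearly compound Poisson cost.

**Recombination.** For a scale $(s,\eta)$, apply Lemma 3 with the $k$ above, with $\rho_0=4sk+3s+1$, and with a constant $\kappa$ specified in Appendix D. Let $a$ range over the multiples of $\varepsilon$ in $[0,x_0]$, and let $a_0$ be the largest one with $p(a_0)\ge\kappa$. Define

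$$F_{s,\eta}(x)=\hat P(x-a_0)+\sum_{a>a_0}\hat P(x-a)\,p(a). \tag{6}$$

Start from the scale $(1,1)$ and pass repeatedly from $(s,\eta)$ to $(2\rho^+,\eta^+)$.

**Lemma 4. (Tail Reconstruction)** *The maximum $F$ of (6) over the first $\varepsilon^{-3}$ scales satisfies (4).*

The proof is in Appendix D.

### 3.3 Application to Sequential Policy Updates

Call a joint policy *certified* if the critic of Theorem 1 outputs less than $(1-\varepsilon)d$. By (2),

$$\mathrm{CVaR}_\omega(S)<(1-2\varepsilon)d\ \Longrightarrow\ \text{certified}\ \Longrightarrow\ \mathrm{CVaR}_\omega(S)<d .$$

Replacing the constraint in (1) by certification is therefore safe, and it gives up at most a $2\varepsilon$ fraction of the budget. Several constraints are handled by concatenating their features.

When agent $i$ changes its policy, only its own seed changes. Only the vectors $\varphi_v$ with $v\in B(i,R+1)$ must be refreshed, and there are $(2+L)^{O(1)}$ of them. A sequential scheme that starts from a certified policy and accepts only certified updates is safe at every iterate, with no RIGM assumption.

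## 4 Analytical Comparisons

We compare critics on instances that can be analyzed exactly. No simulations are reported.

**Sums of quantiles:** Let each agent independently pay $1$ with probability $\omega$. The local CVaRs sum to $n$. The joint CVaR is at most $\mathbb ES+\sqrt{\mathrm{Var}(S)/\omega}\le n\omega+\sqrt n$. The sum of local quantiles therefore overstates the risk by a factor tending to $1/\omega$.

**RIGM:** Also offer each agent a sure cost $\sqrt\omega$, where $\omega<1$. Every agent that minimizes its own CVaR takes this option. The team's risk is then $n\sqrt\omega$, which exceeds the optimum by a factor tending to $\omega^{-1/2}$.

**Shallow critics:** In Theorem 2, the two games also have identical local cost tables and policies. No shared-parameter message-passing critic of depth $o(\log\log(1/\omega))$ without agent identifiers can separate them.

## 5 Conclusion

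Joint tail risk factorizes on every bounded-degree network, and $\Theta(\log\log(1/\omega))$ hops are necessary and sufficient. The result concerns what a critic can represent. It does not bound the samples needed to learn the features, and it does not solve the optimization problem (1). Its constants grow very quickly with $1/\varepsilon$, the degree and the horizon. Reducing them and learning the features from data are natural next steps.

## Appendix A: Proof of Lemma 1

Color $G$ properly with $\chi$ colors. Costs within a color class are independent. As in Janson (2004), we combine the classes by Hölder's inequality.

**The test.** Suppose $\mathrm{CVaR}_\omega(S)\le1$. Then $\mu\le1$ and $\mathbb P(S>2)\le\omega/2=e^{-L}$. Let $Y$ be the sum of $c^\circ_v$ over one class. Reveal its terms in order, and restart whenever the running sum exceeds $2$. Each completed run totals at most $3$, so $\mathbb P(Y>3j)\le e^{-jL}$. Hence

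$$\mathbb Ee^{LY/6}\le e^{L/2}/(1-e^{-L/2})\le e^{3L}.$$

Thus $\Gamma\le3\chi L$, which proves the first claim.

Now suppose the test is passed, so that $\mu\le3$ and $\Gamma\le5\chi L$. Hölder's inequality gives $\mathbb Ee^{LS^\circ/(6\chi)}\le e^{5L}$. Jensen's inequality gives $\mathbb ES^\circ\le30\chi$. Also,

$$\mathbb E[e^{\alpha S^\circ};S^\circ>x_0]\le e^{5L-Lx_0/(12\chi)}\le\varepsilon^6\omega .$$

**Small costs.** Let $S_0=\sum_vc_v\mathbf 1\{c_v<\tau\}$. For $\theta=\pm L/\varepsilon^2$, Hölder's inequality and $e^y\le1+y+y^2$ on $[-1,1]$ give

$$\log\mathbb Ee^{\theta(S_0-\mu)}\le\chi\theta^2\tau\mu\le3L.$$

Consequently $\mathbb E(|S_0-\mu|-\varepsilon)_+\le\varepsilon\omega$.

**The mixer.** Put $f(t)=\xi+\mathbb E(S^\circ+S_0-t)_+$. Then $f(t)\ge\mathbb E(S-t)_+$, with equality for $t\le1$. Integrate (4), and use (3) and the bound on $S_0$. The quantity $\hat f(t)=\hat\xi+\int_{t-\hat\mu}^{x_0}F$ then satisfies

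$$(1-O(\varepsilon))f(t+O(\varepsilon))-O(\varepsilon\omega)\le\hat f(t)\le(1+O(\varepsilon))f(t-O(\varepsilon))+O(\varepsilon\omega).$$

The left inequality gives $M\ge\min\{\mathrm{CVaR}_\omega(S),1\}-O(\varepsilon)$. For the upper bound we may assume $\mathrm{CVaR}_\omega(S)\le1$. Take a minimizer $t_*\in[0,1]$ in the definition of CVaR, and apply the right inequality at $t=t_*+O(\varepsilon)$. ∎

## Appendix B: Proof of Lemma 2

We use the following observation twice.

**Chain fact.** A set that is connected by steps of length at most $j$, and has diameter at least $2jk$, contains $k+1$ points at pairwise distances greater than $j$. Indeed, along a chain between two farthest points, the distance from the first point visits each interval $[2ji,\,2ji+j-1]$ for $0\le i\le k$.

Dense vertices more than $2s$ apart have disjoint $s$-balls, each of cost at least $\eta$. This bounds the number of lumps. With the chain fact, it also shows that all lumps are regular when $S\le x_0$. Rounding then loses at most $\varepsilon$.

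**Moments are local.** Let $U$ be a set of vertices. The event that $U$ is a regular lump with a given rounded cost depends only on costs within distance $3s$ of $U$. These vertices and their neighbors lie in a ball of radius $\rho_0=4sk+3s+1$ around any vertex of $U$.

Share each rounded cost equally among the vertices of its lump. Then $J=\sum_vJ_v$, where $J_v$ depends only on costs in $B(v,\rho_0)$. The $m$-th cumulant of $J$ is the sum of the joint cumulants of $(J_{v_1},\dots,J_{v_m})$. Such a term vanishes unless $v_1,\dots,v_m$ are connected by steps of length at most $2\rho_0+1$. Assigning each term to $v_1$ makes the cumulant a feature of radius $O(m\rho_0)$.

**A constant number of moments suffices.** Consider the functions $f$ on $(\varepsilon/k)\mathbb Z_{\ge0}$ with $f(x)e^{-\alpha x}\to0$, normed by $\sup|f(x)|e^{-\alpha x}$. A continuous linear functional on this space is a sequence $u$ with $\sum|u(x)|e^{\alpha x}<\infty$. If it annihilates all polynomials, then $\sum u(x)e^{zx}$ is analytic on $\operatorname{Re}z<\alpha$ and vanishes to infinite order at $0$. Hence $u=0$, and polynomials are dense by the Hahn–Banach theorem.

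Approximate $\mathbf 1\{x\ge y\}$ by a polynomial, and correct the result at the lattice points of $[0,x_0]$ by Lagrange interpolation. The correction tends to zero with the approximation error. We obtain a polynomial $P_y$ that equals the indicator at these points and is within $e^{\alpha x}$ of it at all others. Only finitely many indicators arise for $y\le x_0$, so the degrees and coefficients are bounded by constants.

Since $J\le S$, (3) gives $|\mathbb EP_y(J)-\mathbb P(J\ge y)|\le\varepsilon^6\omega$. Finally, $\mathbb EP_y(J)$ is a fixed polynomial in the cumulants of $J$, and (3) bounds these by constants. Evaluating it at the perturbed cumulants gives $\hat P(y)$. ∎

## Appendix C: Proof of Lemma 3

### C.1 Two Tools

**Lemma 5. (Trimmed Mass)** *Let $m_u\ge0$ be a function of the $O(\lambda)$-view of $u$. Let $K$ be a constant integer and $\rho=O(\lambda)$. Put $K^\sharp=K(1+\varepsilon^{-2})$ and $\rho^\sharp=12\rho K^\sharp$. Two features of radius $O(\lambda)$ yield an estimate $\hat m\in[0,x_0]$ such that:*

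*(a) The mass outside any $K$ balls of radius $\rho$ is at least $\hat m-2\varepsilon$.*

*(b) If $\hat m<x_0$, the mass outside some $K^\sharp$ balls of radius $\rho^\sharp$ is at most $\hat m+\varepsilon$.*

*Proof.* Call $u$ heavy if $m(B(u,2\rho))>\varepsilon/K$. Link heavy vertices at distance at most $6\rho$ into classes. The first feature is the total mass of the vertices that are not heavy. For the second, each heavy vertex reports the inverse size of its class if that class has diameter less than $\rho^\sharp$, and reports $K^\sharp+1$ otherwise.

If the perturbed second feature is below $K^\sharp+1/2$, let $\hat m$ be the perturbed first feature, clipped to $[0,x_0]$. Otherwise let $\hat m=x_0$.

If $\hat m<x_0$, there are at most $K^\sharp$ classes, each inside a ball of radius $\rho^\sharp$. This proves (b).

For (a), suppose the mass outside $K$ balls is $t<x_0$. Within each of these balls, the vertices that are not heavy carry mass at most $\varepsilon/K$. So the first feature is at most $t+\varepsilon$.

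Now take heavy vertices at pairwise distances greater than $6\rho$. At most $K$ of them have a $2\rho$-ball that meets a removed ball. At most $Kx_0/\varepsilon$ others exist, since their $2\rho$-balls are disjoint. Hence there are at most $K^\sharp$ classes, and each has diameter less than $\rho^\sharp$ by the chain fact. It follows that $\hat m\le t+2\varepsilon$. ∎

We record a form of Chebyshev's inequality. If $Y\ge0$, $\mathrm{Var}\,Y\le\sigma\,\mathbb EY$ and $t\le\min\{\mathbb EY,2x_0\}$, then

$$\mathbb P(Y<t-\varepsilon)\le3\sigma x_0/\varepsilon^2. \tag{7}$$

Put $q=\varepsilon^{-2}+2$, $\sigma=\varepsilon^2/(4x_0q)$ and $K_0=q\lceil2x_0/\sigma\rceil$.

**Lemma 6. (One Labeling)** *Give the vertices independent random labels. For $i\le q$, let $f^i_u\ge0$ be a function of the labels in $B(u,\rho)$, and let $t_i\le2x_0$. Suppose the expected $f^i$-mass outside any $K_0$ balls of radius $6\rho$ is at least $t_i$. Then some labeling has $\sum_uf^i_u\ge t_i-\varepsilon$ for all $i$.*

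*Proof.* Call $v$ $i$-heavy if some labeling gives $f^i(B(v,2\rho))>\sigma$. For each $i$ in turn, greedily pick $i$-heavy vertices more than $6\rho$ away from all earlier picks. Stop after $\lceil2x_0/\sigma\rceil$ picks, or when none remains.

On the $3\rho$-ball of each pick, fix labels that witness its heaviness. These balls are disjoint. Every index that received all its picks is now satisfied.

Draw the remaining labels at random. For any other index $i$, let $Y_i$ be the $f^i$-mass outside the $6\rho$-balls of all picks. It does not depend on the fixed labels, so $\mathbb EY_i\ge t_i$. None of the vertices $u$ that it counts is $i$-heavy, so

$$\mathrm{Var}\,Y_i\le\sum_u\mathbb E\big[f^i_u\,f^i(B(u,2\rho))\big]\le\sigma\,\mathbb EY_i .$$

By (7), the probability that some index fails is at most $3/4$. ∎

### C.2 Construction

**Parameters.** Let $\theta_0=\varepsilon^{-4}\log(2/\kappa)$ and $\zeta=\kappa\varepsilon^5/\theta_0$. Write $\bar c(U)=\min\{c(U),\zeta\}$. Let $\Theta$ be the grid $\theta_0(1+\gamma)^i$, $i\ge0$, ending at its first point $\theta_1\ge2\theta_0(1+L)$. It has $O(\lambda)$ points.

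Let $r_0$ be the least integer with $(1+\gamma)^{r_0}\tau>x_0$, and set

$$r=2r_0+2,\qquad D=\Delta^{10r+1},\qquad N_0=\frac{4x_0\theta_1D}{\gamma},\qquad Q=\frac{24\theta_1}{\tau\zeta},$$

$$\delta=\frac1{100D^2Q^2N_0},\qquad R_0=\Big\lceil\frac1\gamma\log\frac{2N_0}{\gamma\delta}\Big\rceil,\qquad\rho_1=2R_0+20r .$$

A ball of radius $10r$ has at most $D$ vertices. The radii $r$, $R_0$ and $\rho_1$ are all $O(\lambda)$.

**The largest tilt.** Define $b_u(\theta)=\log\mathbb Ee^{\theta\bar c(B(u,r))}$. For each $\theta\in\Theta$, apply Lemma 5 to $b_u(\theta)/N_0$, with $K_1=k+K_0$ balls of radius $\rho_2=\rho_0+6\rho_1$. Call $\theta$ *tame* if the resulting estimate is at most $3/2$.

By (3), $\sum_ub_u(\theta_0)\le2\theta_0D\,\mathbb ES\le N_0$. So $\theta_0$ is tame. Let $\theta_*$ be the largest tame point. Lemma 5(b) provides a union $\mathbf B_*$ of $K_1^\sharp$ balls of radius $\rho_2^\sharp$ with

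$$\sum_{u\notin\mathbf B_*}b_u(\theta_*)\le2N_0. \tag{8}$$

Call $u$ *hot* if $b_u(\theta_*)>\delta$. At most $2N_0/\delta$ hot vertices lie outside $\mathbf B_*$.

**A random partition.** We adapt the random shifts of Miller, Peng, and Xu (2013). Each vertex $u$ receives a label consisting of two independent parts:

- a shift $t_u$, which is exponential with rate $\gamma$ and capped at $R_0$;
- a mark, which is present with probability $\gamma/D$.

Labels are independent of each other and of the seeds.

At a vertex $v$, the class of a hot vertex $u$ has score $t_u-\mathrm{dist}(u,v)$. One further class, the *cold* class, has score $0$. The vertex $v$ joins a class if that class beats all others by more than $2$. Otherwise $v$ is *cut*. The class of $u$ is called a *cluster* with center $u$, and it lies in $B(u,R_0)$.

Next, call $u$ a *scout* if it is the only marked vertex in $B(u,2r+1)$. Remove $B(u,r)$ from the existing classes and make it a new cluster with center $u$. Cut the vertices at distance $r+1$ from $u$. Each vertex is a scout with probability at least $\gamma/(2D)$.

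Let $\mathcal C$ be the remaining cold set. It contains no hot vertex. Scores change by at most $1$ along an edge, so the clusters and $\mathcal C$ are pairwise non-adjacent. Given the labels, their costs are therefore independent. Moreover,

$$\mathbb P(v\text{ is cut})\le6\gamma\qquad\text{if }\mathrm{dist}(v,\mathbf B_*)>\rho_1. \tag{9}$$

To prove (9), first ignore the caps and the scouts. For hot $u$, let $V_u$ be its score and $W_u$ the best competing score. Memorylessness gives

$$\mathbb P(V_u>W_u+2)\ge e^{-4\gamma}\,\mathbb P(V_u>W_u-2).$$

The events on the left are disjoint. The events on the right almost surely cover the event that $v$ is not cold. So $v$ is cut with probability at most $4\gamma$. Only hot vertices within distance $R_0+2$ affect the capped rule, so the caps add at most $(2N_0/\delta)e^{-\gamma R_0}\le\gamma$. The scouts add at most $\gamma$.

**Local potentials.** A *candidate* is a nonempty set $U\subseteq\mathcal C$ of diameter at most $r$. It is a *clump* if the active vertices of $\mathcal C$ within distance $r$ of $U$ are exactly those of $U$. Distinct clumps are more than $r$ apart. Put

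$$w_\theta(U)=\mathbb E\big[e^{\theta\bar c(U)}-1;\ U\text{ is a clump}\big],$$

$$\psi_u(\theta)=\frac1\theta\Big(\sum_{\text{clusters }A\text{ centered at }u}\log\mathbb Ee^{\theta\bar c(A)}+\sum_{U\ni u}\frac{w_\theta(U)}{|U|}\Big).$$

These expectations are over the seeds. The function $\psi_u$ is nondecreasing in $\theta$ and depends only on labels in $B(u,\rho_1)$. Its average $\bar\psi_u(\theta)$ over the labels is a function of an $O(\lambda)$-view.

Apply Lemma 5 to $\bar\psi_u(\theta)$, with $K_2=K_1+K_1^\sharp$ balls of radius $\rho_3=\rho_2^\sharp+\rho_1$. Call the estimate $\hat m(\theta)$. We include these features for every pair $(\theta_*,\theta)\in\Theta^2$, so that the mixer can select $\theta_*$. This takes $O(\lambda^2)$ features. Finally, define

$$p(a)=\min\Big\{1,\ \min_{\theta\in\Theta,\ \theta\le\theta_*}e^{\theta(\hat m(\theta)-a)}\Big\},\qquad\rho^+=\rho_3^\sharp+\rho_1,\qquad\eta^+=\min\Big\{\zeta,\frac{\varepsilon}{2K_2^\sharp}\Big\}.$$

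### C.3 The Cold Set

This step is a form of Poisson clumping (Aldous 1989). Fix the labels and a set $\Omega$ at distance more than $\rho_1$ from $\mathbf B_*$.

A *piece* is a set $P\subseteq\mathcal C$ of active vertices with a center $u\in P$ such that $P\subseteq B(u,r)$. Within a family of pieces, a piece is *lonely* if no other center is within $10r$ of its own. A family is *admissible* if:

- its pieces are pairwise disjoint and non-adjacent;
- all its centers are within $10r$ of $\Omega$;
- every lonely piece is a clump that meets $\Omega$.

Let $X_\Omega$ be the maximum of $\sum_P\bar c(P)$ over admissible families.

**Lemma 7. (Cold Cost)**

*(a) Let $U_0\subseteq\Omega\cap\mathcal C$ be a set of active vertices with total cost at most $x_0$ and cost at most $\zeta$ in every $r$-ball. Then $X_\Omega\ge(1-\gamma)c(U_0)$.*

*(b) For $0\le\theta\le\theta_*$,*
$$\Big|\log\mathbb Ee^{\theta X_\Omega}-\sum_{U\cap\Omega\ne\emptyset}w_\theta(U)\Big|\le1.$$

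*Proof of (a).* We use ball growing (Awerbuch 1985). Choose a vertex $u$ in the remaining part $U'$ of $U_0$. By the choice of $r_0$, some $i\le r_0$ satisfies

$$c(U'\cap B(u,i+1))\le(1+\gamma)\,c(U'\cap B(u,i)).$$

Make $U'\cap B(u,i)$ a piece, delete $B(u,i+1)$ from $U'$, and repeat. The pieces are non-adjacent, each costs at most $\zeta$, and their total cost is at least $(1-\gamma)c(U_0)$.

Now repair each lonely piece, with center $u$. If some active $z\in\mathcal C$ has $r_0+2\le\mathrm{dist}(u,z)\le3r_0+3$, add $\{z\}$ as a new piece. Otherwise, replace the piece by all active cold vertices in $B(u,r_0+1)$, which form a clump. Each repair stays within $3r_0+3$ of a lonely center, so it does not touch other pieces or other repairs. The resulting family is admissible.

*Proof of (b).* Write $b_u=b_u(\theta_*)$ and $w=w_\theta$. All sums over $U$ run over candidates that meet $\Omega$. A vertex lies in at most one clump, so for $u\in\mathcal C$,

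$$\sum_{U\ni u}w(U)\le e^{b_u}-1\le2b_u\le2\delta. \tag{10}$$

*Lower bound.* The clumps that meet $\Omega$ form an admissible family. Expand the product of $1+(e^{\theta\bar c(U)}-1)$ over these clumps, and keep only subfamilies with pairwise distances greater than $3r$. By independence,

$$\mathbb Ee^{\theta X_\Omega}\ge\sum_{\mathcal F}\prod_{U\in\mathcal F}w(U),$$

where $\mathcal F$ ranges over families of candidates with that separation.

By (8) and (10), the sum of $w(U)w(U')$ over pairs at distance at most $3r$, including equal pairs, is at most $8N_0D\delta\le0.08$. Select each candidate independently with probability $w/(1+w)$. The selected family is separated with probability at least $0.92$. Hence the last display is at least

$$0.92\prod_U(1+w(U))\ge\exp\Big(\sum_Uw(U)-1\Big).$$

*Upper bound.* Take an optimal family, and let $I$ be the set of centers of its pieces that are not lonely. For $u\in I$, round the value $\bar c(P_u)$ down to a point $y_u$ of the grid $\{\tau\zeta+i/\theta_1:i\ge0\}\cap(0,\zeta]$. The events $\{c(B(u,r))\ge y_u\}$, $u\in I$, occur disjointly, because the pieces use disjoint seeds.

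Expanding the product over the lonely pieces gives

$$e^{\theta X_\Omega}\le\sum_{\mathcal F,I,y}\ \prod_{U\in\mathcal F}(e^{\theta\bar c(U)}-1)\mathbf 1\{U\text{ is a clump}\}\cdot\prod_{u\in I}e^{\theta y_u+1}\cdot\mathbf 1\{\text{disjoint occurrence}\}.$$

In this sum, the members of $\mathcal F$ are more than $8r$ from each other and from $I$. The set $I\subseteq\mathcal C$ lies within $10r$ of $\Omega$, and each of its vertices is within $10r$ of another.

The clump factors are independent of each other and of the last indicator. Reimer's inequality bounds the expectation of that indicator by $\prod_u\mathbb P(c(B(u,r))\ge y_u)$. By Markov's inequality,

$$\sum_ye^{\theta y+1}\,\mathbb P(c(B(u,r))\ge y)\le\sum_y\frac{2e\,b_u}{1-e^{-\theta_*y}}\le Qb_u .$$

The set $I$ splits into groups of size at least $2$, each connected by steps of length at most $10r$. At most $D^{2(j-1)}$ such groups of size $j$ contain a given vertex. Therefore, by (8),

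$$\log\mathbb Ee^{\theta X_\Omega}\le\sum_Uw(U)+2QN_0\sum_{j\ge2}(D^2Q\delta)^{j-1}\le\sum_Uw(U)+1.\qquad∎$$

### C.4 Proof of Part 1

Assume $p(a)<1$, and let $\theta$ attain the minimum in the definition of $p(a)$. Then $\hat m(\theta)<x_0$. Lemma 5(b) gives a union $\mathbf B'$ of $K_2^\sharp$ balls outside which $\bar\psi(\theta)$ has mass at most $\hat m(\theta)+\varepsilon$.

Let $\Omega$ consist of the vertices more than $\rho_1$ from $\mathbf B_*\cup\mathbf B'$. For each labeling, put

$$Y=X_\Omega+\sum_{\text{clusters }A\text{ meeting }\Omega}\bar c(A).$$

Let $\bar Y$ be the average of $Y$ over labelings. Hölder's inequality, independence and Lemma 7(b) give

$$\log\mathbb Ee^{\theta\bar Y}\le\mathbb E_{\rm labels}\log\mathbb Ee^{\theta Y}\le\theta(\hat m(\theta)+\varepsilon)+1.$$

Suppose $U$ witnesses $\mathcal D(a+10\varepsilon)$. The complement of $\Omega$ is covered by $2K_2^\sharp$ balls of radius $\rho^+$, so $c(U\cap\Omega)\ge a+9\varepsilon$. The set $U$ costs at most $\zeta$ in each cluster. Together with Lemma 7(a), this shows that $Y$ is at least $1-\gamma$ times the cost of the uncut part of $U\cap\Omega$. By (9),

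$$\bar Y\ge(1-7\gamma)\,c(U\cap\Omega)\ge a+2\varepsilon.$$

Markov's inequality and $\theta\varepsilon\ge1$ now give $\mathbb P(\mathcal D(a+10\varepsilon))\le p(a)$.

### C.5 Proof of Part 2

We may assume $a>13\varepsilon$. Put $\ell=-\log p(a)$, so that $\ell\le\log(1/(\kappa\omega))$. By the definition of $p$, every grid point $\theta\le\theta_*$ satisfies $\hat m(\theta)\ge a-\ell/\theta$.

Let $\Omega_1$ consist of the vertices more than $\rho_1$ from $\mathbf B$. Let $\Omega\subseteq\Omega_1$ consist of those that are also more than $\rho_1$ from $\mathbf B_*$.

**Choosing the labels.** We apply Lemma 6 with $\rho=\rho_1$ to the following weights.

- For each multiple $t$ of $\varepsilon$ in $[0,x_0]$, take the smallest grid point $\theta\le\theta_*$ with $\hat m(\theta)\ge t$, if there is one. Use the weight $\psi_u(\theta)\mathbf 1\{u\in\Omega\}$ with target $t-2\varepsilon$. The hypothesis holds by Lemma 5(a) and the choice of $K_2$ and $\rho_3$.
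- If $\theta_*<\theta_1$, let $\theta^+=(1+\gamma)\theta_*$. Use the cluster part of $\psi_u(\theta^+)\mathbf 1\{u\in\Omega_1\}$ with target $2x_0$. Since $\theta^+$ is not tame, $b(\theta^+)$ has mass at least $N_0$ outside any $K_1$ balls of radius $\rho_2$. The scouts alone thus give expected mass at least $\gamma N_0/(2D\theta_1)=2x_0$.

Fix the resulting labeling. Let $A$ range over the clusters centered in $\Omega_1$, and define

$$Y=(1+\gamma)^2\sum_A\bar c(A)+X_\Omega,\qquad\Lambda(\theta)=\sum_A\log\mathbb Ee^{(1+\gamma)^2\theta\bar c(A)}+\sum_{U\cap\Omega\ne\emptyset}w_\theta(U).$$

These satisfy

$$c(\mathcal N\setminus\mathbf B)\ge\frac{Y}{(1+\gamma)^2},\qquad|\log\mathbb Ee^{\theta Y}-\Lambda(\theta)|\le1\ \text{ on }[0,\theta_*],\qquad0\le\Lambda''\le2\zeta\Lambda'. \tag{11}$$

The second statement is Lemma 7(b). The third holds because every variable in an exponent of $\Lambda$ lies in $[0,2\zeta]$.

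Monotonicity of $\psi_u$ gives $\Lambda(\theta)\ge\theta(\hat m(\theta)-4\varepsilon)$ at every grid point $\theta\le\theta_*$. Put $x=a-8\varepsilon$. Rounding $\theta$ down to the grid yields

$$\Lambda(\theta)\ge\theta(x+3\varepsilon)-\ell\qquad\text{for all }\theta\in[\theta_0,\theta_*]. \tag{12}$$

Let $\theta^-=\theta_*/(1+\gamma)$. Then $\Lambda(\theta^-)\ge\theta^-x$. If $\theta_*<\theta_1$, this follows from the second kind of weight, because $(1+\gamma)^2\theta^-=\theta^+$. If $\theta_*=\theta_1$, it follows from (12) and $\ell\le\varepsilon\theta^-$. By convexity, $\Lambda'(\theta^-)\ge x$.

**Case 1: $\Lambda'(\theta_0)\ge x$.** By (11), $\Lambda'(0)\ge x-2\varepsilon$. The variable $\sum_{v\notin\mathbf B}\min(c_v,\zeta)$ has mean at least $\Lambda'(0)/(1+\gamma)^2\ge x-4\varepsilon$. Its variance is at most $\chi\zeta$ times its mean. By (7), it is at least $x-5\varepsilon=a-13\varepsilon$ with probability at least $1-\kappa$.

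**Case 2: $\Lambda'(\theta_0)<x$.** Choose $\theta\in(\theta_0,\theta^-]$ with $\Lambda'(\theta)=x$, and put $h=\gamma\theta_0$. Then $\theta\pm h\in[0,\theta_*]$. By (11),

$$\Lambda(\theta\pm h)\le\Lambda(\theta)\pm hx+h\varepsilon/2 .$$

Under the law tilted by $e^{\theta Y}$, Chernoff's bound shows that $|Y-x|>\varepsilon$ has probability at most $2e^{2-h\varepsilon/2}\le1/2$. Undoing the tilt gives

$$\mathbb P(Y\ge x-\varepsilon)\ge\tfrac12\exp\big(\Lambda(\theta)-1-\theta(x+\varepsilon)\big).$$

Applying (12) at $\theta+h$ gives $\Lambda(\theta)\ge\theta(x+3\varepsilon)+2h\varepsilon-\ell$. Since $h\varepsilon=\varepsilon^{-1}\log(2/\kappa)$,

$$\mathbb P(Y\ge x-\varepsilon)\ge\tfrac12e^{2h\varepsilon-1-\ell}\ge p(a)/\kappa .$$

On this event, (11) gives $c(\mathcal N\setminus\mathbf B)\ge x-3\varepsilon\ge a-13\varepsilon$. This completes the proof of Lemma 3. ∎

## Appendix D: Proofs of Lemma 4 and Theorem 1

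**Choice of $\kappa$.** At the scale $(s,\eta)$, use (3) to choose a constant $x_1\ge x_0$ with

$$\mathbb E[(1+S/\eta)^k;\,S>x_1]\le\varepsilon^5\omega.$$

Put $Z=(1+x_1/\eta)^k$ and $\kappa=\varepsilon^5/Z$.

By Lemma 2, replacing $\hat P(y)$ by $\mathbb P(J\ge y)$ in (6) changes it by $O(\varepsilon^3\omega)$. We make this replacement below.

**Lower bound in (4).** The sets of dense vertices increase with the scale. If $S\le x_0$, there are at most $\varepsilon^{-2}$ scales $j$ for which the vertices that first become dense at scale $j+1$ cost more than $\varepsilon$. Let $E=\{x+15\varepsilon<S\le x_0\}$. By averaging, there are a scale $j$ and an event $E'\subseteq E$, with $\mathbb P(E')\ge(1-\varepsilon)\mathbb P(E)$, on which those vertices cost at most $\varepsilon$.

Work on $E'$ at scale $j$. There are at most $k$ lumps, all regular. Surround each by a ball of radius $\rho_0$, as in Appendix B. Let $U$ consist of the active vertices that lie outside these balls and are not dense at scale $j+1$.

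Any $\rho^+$-ball that contains a vertex not dense at scale $j+1$ costs less than $\eta^+$. Removing the $k$ balls therefore loses at most $\varepsilon$, and

$$J+c(U)\ge S-3\varepsilon>x+12\varepsilon.$$

Let $a$ be the largest multiple of $\varepsilon$, possibly negative, with $a+10\varepsilon\le c(U)$. Then $J\ge x-a$. If $a\le a_0$, this gives $J\ge x-a_0$. If $a>a_0$, the events $\{J\ge x-a\}$ and $\mathcal D(a+10\varepsilon)$ occur disjointly. Reimer's inequality and Lemma 3(1) give

$$\mathbb P(E')\le\mathbb P(J\ge x-a_0)+\sum_{a>a_0}\mathbb P(J\ge x-a)\,p(a).$$

With (3), this proves the lower bound.

**Upper bound in (4).** Fix any scale and any $a\ge a_0$. Put $y=x-a$ and $P_*=\mathbb P(S\ge x-13\varepsilon)$.

A *witness* is a collection of at most $k$ distinct vertex sets, with prescribed rounded costs totaling at least $y$. It *occurs* if these sets are regular lumps with these rounded costs. Let $Z_y$ be the number of witnesses that occur. Then

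$$Z_y\le(1+S/\eta)^k,\qquad\mathbb P(J\ge y)\le\mathbb P(Z_y\ge1)+\varepsilon^6\omega.$$

For a given witness, let $\mathbf B$ be the union of its surrounding $\rho_0$-balls. Its occurrence is independent of $c(\mathcal N\setminus\mathbf B)$, and it implies $S\ge y+c(\mathcal N\setminus\mathbf B)$. We apply Lemma 3(2) to each witness and sum.

For $a=a_0$, this gives

$$\mathbb P(Z_y\ge1)-P_*\le\kappa\,\mathbb EZ_y\le\varepsilon^5\,\mathbb P(Z_y\ge1)+\varepsilon^5\omega .$$

So the first term of (6) is at most $(1+\varepsilon)P_*+O(\varepsilon^5\omega)$.

For $a>a_0$ with $p(a)\ge\kappa\omega$, we have $p(a)<\kappa$, and

$$\mathbb P(Z_y\ge1)\,\frac{p(a)}{2\kappa}\le\mathbb E[Z_y;\,S\ge x-13\varepsilon]\le ZP_*+\varepsilon^5\omega .$$

Each such term of (6) is thus at most $2\varepsilon^5P_*+O(\varepsilon^5\omega)$. A term with $p(a)<\kappa\omega$ is at most $\varepsilon^5\omega$. There are at most $\varepsilon^{-2}$ terms with $a>a_0$, which proves Lemma 4. ∎

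**Proof of Theorem 1.** The mixer outputs $1$ if the test in Lemma 1 shows that $\mathrm{CVaR}_\omega>1$. Otherwise it outputs (5), with $F$ from Lemma 4. The number of scales is constant, and each uses $O(\lambda^2)$ features of radius $O(\lambda)$. The error is $O(\varepsilon)$, so rescaling $\varepsilon$ proves (2).

Under subexponential growth, modify Appendix C as follows. Declare every vertex hot and use no scouts. Set $r=1$, $\theta_*=\theta_1$ and $\mathbf B_*=\emptyset$. Choose a constant $R_0$ with $g(R_0+2)e^{-\gamma R_0}\le\gamma$.

Then (9) holds at every vertex. The cold set is empty, so $X_\Omega=0$ and Lemma 7 is trivial. The rest of the proof is unchanged. Every radius is now constant, and only one value of $\theta_*$ is needed, so the width is $O(\lambda)$. ∎

## Appendix E: Proof of Theorem 2

We use the indistinguishability of high-girth graphs, an idea from distributed computing (Linial 1992).

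For every prime $q\equiv1\pmod{20}$, Lubotzky, Phillips, and Sarnak (1988) construct a 6-regular graph $G_q$ on $q(q^2-1)/2$ vertices. Its girth is at least $2\log_5q$, and its least adjacency eigenvalue is at least $-2\sqrt5$. By the eigenvalue bound, every cut contains at most a fraction $\frac12+\frac{\sqrt5}6<0.88$ of the edges.

For small $\omega$, the prime number theorem for arithmetic progressions gives such a prime with $q^3\le\log_2(1/\omega)\le8q^3$. The first interaction graph is the bipartite double cover of $G_q$. The second consists of two disjoint copies of $G_q$. Both have $n=q(q^2-1)$ vertices and girth at least $2\log_5q=\Omega(\lambda)$.

Each agent chooses a bit and pays $d/(6n)$ for every neighbor whose bit differs from its own. Thus $S/d$ is the fraction of edges that are cut. Under the uniform policy, each joint action has probability $2^{-n}\ge\omega$. Hence $\mathrm{CVaR}_\omega(S)=\max S$, which equals $d$ in the first game and is at most $0.88d$ in the second.

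An $R$-view is determined by a ball of radius $4R+4$ in the interaction graph. For a small absolute constant $c_0$ and $R\le c_0\lambda$, all these balls are the same tree. Every local critic of such a radius gives the same output on both games, so it errs by at least $0.06d$ on one of them. ∎
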